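# ON IDENTIFIABILITY OF INFINITE-RANK MIXTURES OF INDEPENDENT DISTRIBUTION LAWS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovtun, Akushevich and Yashin proved that, for an infinite family of categorical random variables, a suitably stable mixing measure of finite rank is identifiable among stable mixing measures of finite rank. We remove the rank restriction from both measures. One is required to satisfy a chain condition, which we call Noetherian, and the other may be any ∞-stable measure. The Noetherian measures form the largest hereditary class for which such a theorem holds. We also describe all Noetherian mixing measures with a given mixture, without assuming stability. The results cover analytic item response models with unknown response functions, latent dimension and latent law, even when the latent variable cannot be estimated from the observations. For item families in a Denjoy–Carleman class, identifiability holds if and only if the class is quasianalytic.

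**Keywords and phrases.** Latent structure analysis; mixed distributions; identifiability; item response models; quasianalytic classes

## 1. Introduction

Latent structure analysis represents the joint law of categorical variables as a mixture of laws under which the variables are independent. Without restrictions, the mixing measure is far from unique. One classical restriction is that it has finitely many atoms [1]. Kovtun, Akushevich and Yashin [12] allow any mixing measure of *finite rank*, that is, one carried by a finite-dimensional linear space. For infinitely many variables, their main result ([12], Thm. 4.20 and Cor. 5.5) says that a stable distribution of finite rank with an ∞-stable supporting subspace has exactly one stable mixing measure of finite rank. They explicitly leave infinite rank aside.

Finite rank excludes the usual nonlinear models: even a probit model with one normal latent variable can have infinite rank. Results for such models have relied on estimating the latent variable from a long test. Ellis and Junker [7] study uniqueness of latent variables that are measurable with respect to the tail of the observations. Douglas [6] and He [8] prove asymptotic identifiability for monotone one-dimensional models under derivative bounds. Cui and Xu [4] treat multidimensional models with an unknown sub-Gaussian latent law. They assume that the link and the dimension are given, and that the least eigenvalue of the Gram matrix of the loadings grows linearly with the number of items.

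This article gives an identifiability theorem that needs neither finite rank nor an estimable latent variable. We show that:

- finite rank can be replaced by a chain condition on one of the two measures being compared, and dropped for the other;
- no larger hereditary class of measures has this property;
- without any stability assumption, two measures that satisfy the chain condition and produce the same mixture agree outside finitely many variables;
- for smooth parametric families of items, the dividing line is quasianalyticity.

Several ingredients have earlier sources. The induction in Theorem 5.1 is that of [12], Theorem 5.3. Recovering the diagonal of a covariance matrix under a row-deletion condition goes back to Anderson and Rubin [2]. Descary and Panaretos [5] use analytic continuation for a related completion problem. The chain condition is a relative of overcompleteness of sequences in Banach spaces, where the use of analytic functions goes back to Klee [11]. To verify it for parametric models we use a theorem of Bierstone and Milman [3].

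Section 2 formulates the problem, and Section 3 collects the tools. Sections 4 and 5 treat the supporting subspace and the mixing measure, respectively. Examples are gathered in Section 6, and Section 7 discusses the scope of the results.

## 2. The problem

Let $X_1,X_2,\dots$ be random variables, with $X_j$ taking values in $\{1,\dots,L_j\}$. As in [12], the *β-space* is $\prod_j\mathbb R^{L_j}$ with the product topology. A vector $x$ of this space has *blocks* $x_j=(x_{jl})_l$. It is *finitely supported* if only finitely many blocks are nonzero.

Let $\Delta$ be the compact set of vectors whose blocks are probability vectors. Each $\beta\in\Delta$ defines the product law $\mathrm P_\beta$ with $\mathrm P_\beta(X_j=l)=\beta_{jl}$. A *mixing measure* is a Borel probability measure $\mu$ on $\Delta$, and
$$\operatorname{Mix}(\mu)=\int \mathrm P_\beta\,\mu(d\beta).$$
We also regard $\mu$ as defining the joint law $\mu(d\beta)\mathrm P_\beta(dX)$ of $\beta$ and $X=(X_j)_j$.

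The *height* of a monomial $\prod\beta_{jl}^{v_{jl}}$ is $\sum_j(\sum_l v_{jl}-1)^+$. The moments of height 0 are the probabilities of elementary cylinders. Hence two mixing measures have the same mixture exactly when these moments agree.

**Definition 2.1.** The *supporting subspace* of $\mu$ is
$$\mathcal L(\mu)=\{x^h: h\in L^2(\mu)\},\qquad x^h=\int h(\beta)\,\beta\,\mu(d\beta),$$
where the integral is taken coordinatewise. Its dimension is the *rank* of $\mu$.

**Remark 2.2.** A continuous linear functional vanishes on $\mathcal L(\mu)$ if and only if it vanishes on $\operatorname{supp}\mu$. So in finite rank $\mathcal L(\mu)$ is the linear span of the support, as in [12]. In infinite rank it is important not to take the closure (Example 6.2).

**Definition 2.3.** A subspace is *$k$-stable* if each of its nonzero vectors has more than $k$ nonzero blocks. It is *stable* if it is 1-stable, and *∞-stable* if it is $k$-stable for all $k$.

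For finite-dimensional subspaces these are the notions of [12].

A *score on the variable $j$* is a linear functional $s(x)=\sum_l c_lx_{jl}$. A *form* is a finite sum of scores.

**Definition 2.4.** A sequence of scores $s_i$ on distinct variables is *free* on a subspace $\mathcal L$ if there are vectors $x^{(i)}\in\mathcal L$ with
$$s_k(x^{(i)})=\delta_{ik}\quad\text{for all } i,k. \tag{2.1}$$
The subspace is *Noetherian* if no infinite sequence is free on it.

We call $\mu$ stable, ∞-stable or Noetherian when $\mathcal L(\mu)$ is. The vectors in (2.1) are linearly independent, so every measure of finite rank is Noetherian.

Following [12], we divide the problem in two. When does the mixture determine the supporting subspace? When do the mixture and the supporting subspace determine the measure? The main results are as follows.

**Theorem [Thm. 5.2].** *If a stable Noetherian measure and an arbitrary ∞-stable measure have the same mixture, they are equal.*

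**Theorem [semi-formal version of Thm. 5.3].** *Two Noetherian measures with the same mixture agree after finitely many variables are deleted.*

The next two statements show that the hypothesis is the right one.

**Theorem [semi-formal version of Thm. 5.9].** *Among classes closed under shrinking the supporting subspace and under selecting and recoding variables, the Noetherian class is the largest in which ∞-stable measures are identifiable.*

**Theorem [semi-formal version of Thm. 5.11].** *The ∞-stable models built from compact item families in a Denjoy–Carleman class are identifiable if and only if the class is quasianalytic.*

## 3. Scores and second moments

The matrix of second moments of $\mu$ defines a seminorm on forms, $\|u\|_\mu^2=\int u(\beta)^2\mu(d\beta)$. It is linked to the supporting subspace by
$$u(x^h)=\langle u,h\rangle_{L^2(\mu)}. \tag{3.1}$$

**Proposition 3.1.** *Let $\mu$ be a mixing measure.*

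(a) *A vector $x$ belongs to $\mathcal L(\mu)$ if and only if there is $C$ such that $|u(x)|\le C\|u\|_\mu$ for all forms $u$.*

(b) *The measure $\mu$ is $k$-stable if and only if, for every set $J$ of at most $k$ variables, every form is an $L^2(\mu)$-limit of forms in the variables outside $J$.*

(c) *Let $\sigma$ be a linear map into another β-space, whose coordinates are forms and which sends $\Delta$ into the corresponding set $\Delta'$. Then the image measure satisfies $\mathcal L(\sigma\mu)=\sigma\mathcal L(\mu)$.*

**Proof.** Part (a) follows from (3.1) and the Riesz representation theorem.

For (b), let $H$ be the closure of all forms in $L^2(\mu)$, and let $H'$ be the closure of the forms in the variables outside $J$. By (3.1), $x^h$ vanishes outside $J$ exactly when $h\perp H'$, and $x^h=0$ exactly when $h\perp H$. These conditions on $h$ are equivalent if and only if $H'=H$.

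For (c), note that $\sigma(x^h)=\int h(\beta)\sigma(\beta)\,d\mu$. This integral does not change when $h$ is replaced by its conditional expectation given $\sigma(\beta)$. ∎

**Proposition 3.2.** *If $\mathcal L$ is Noetherian, there is $N$ such that every finitely supported vector of $\mathcal L$ vanishes on all blocks $j>N$.*

**Proof.** Otherwise there are $y^{(i)}\in\mathcal L$ whose last nonzero blocks have indices $j_1<j_2<\cdots$. Choose a score $s_i$ on $j_i$ with $s_i(y^{(i)})=1$. Then $s_k(y^{(i)})=0$ for $k>i$. The vectors defined recursively by
$$x^{(i)}=y^{(i)}-\sum_{k<i}s_k(y^{(i)})\,x^{(k)}$$
satisfy (2.1), a contradiction. ∎

Write $e_j(x)=\sum_l x_{jl}$. On $\mathcal L(\mu)$ these block sums coincide, since $e_j(x^h)=\int h\,d\mu$. Denote their common value by $e(x)$.

**Proposition 3.3.** *If $\mu$ is not Noetherian, there is an infinite free sequence on $\mathcal L(\mu)$ for which the vectors in (2.1) satisfy $e(x^{(i)})=0$.*

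**Proof.** Start with any infinite free sequence. If $e(x^{(k)})\ne0$ for some $k$, discard that index and replace each remaining $x^{(i)}$ by $x^{(i)}-e(x^{(i)})x^{(k)}/e(x^{(k)})$. ∎

## 4. Identifiability of the supporting subspace

In [12] the unobserved second moments are recovered from nondegenerate minors of maximal size. In infinite rank there are no such minors, and we use positivity instead.

Suppose that $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$, and put
$$D(u)=\|u\|_\mu^2-\|u\|_\nu^2 .$$
A product of two scores on different variables has the same integral under both measures. Therefore, for finitely many scores $s_j$ on distinct variables,
$$D\Big(\sum_j c_js_j\Big)=\sum_j c_j^2D(s_j). \tag{4.1}$$
Let $E(\mu,\nu)$ be the set of variables that carry a score $s$ with $D(s)>0$.

**Proposition 4.1.** *If $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$ and $\mu$ is Noetherian, then $E(\mu,\nu)$ is finite.*

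**Proof.** For each $j\in E(\mu,\nu)$ choose a score $s_j$ on $j$ with $D(s_j)>0$. By (4.1),
$$\Big\|\sum_j c_js_j\Big\|_\mu^2\ge\sum_j c_j^2D(s_j)$$
for every finite combination. So the distance in $L^2(\mu)$ from $s_j$ to the closed span of the other chosen scores is at least $\sqrt{D(s_j)}$.

Let $z_j\neq 0$ be the component of $s_j$ orthogonal to that span, and put $h_j=z_j/\|z_j\|_\mu^2$. By (3.1), $s_k(x^{h_j})=\delta_{jk}$. Thus the chosen scores are free on $\mathcal L(\mu)$, and there are only finitely many of them. ∎

Nothing was assumed here about $\nu$ beyond its mixture. This is why the chain condition is needed for only one of the two measures.

**Theorem 4.2.** *Let $\mu$ be stable and Noetherian, let $\nu$ be ∞-stable, and let $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$. Then $\mu$ and $\nu$ have the same second moments, and $\mathcal L(\mu)=\mathcal L(\nu)$.*

**Proof.** Let $s$ be a score on a variable $j$. The set $J=E(\mu,\nu)\cup\{j\}$ is finite. By Proposition 3.1(b) applied to $\nu$, there are forms $u_n$ in the variables outside $J$ with $\|s-u_n\|_\nu\to0$. By (4.1), $D(u_n)\le0$, and
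$$0\le\|s-u_n\|_\mu^2=\|s-u_n\|_\nu^2+D(s)+D(u_n)\le\|s-u_n\|_\nu^2+D(s).$$
Hence $D(s)\ge0$. Since $s$ was arbitrary, $D\ge0$ on all forms.

Since $\mu$ is stable, there are forms $w_n$ in the variables other than $j$ with $\|s-w_n\|_\mu\to0$. Then
$$0\le D(s)\le D(s)+D(w_n)=D(s-w_n)\le\|s-w_n\|_\mu^2\to0 .$$
So $D$ vanishes on all scores, and by (4.1) on all forms. Polarization gives equality of second moments, and Proposition 3.1(a) gives equality of the supporting subspaces. ∎

## 5. Identifiability of the mixing measure

With Definition 2.1, the induction on height from [12] works in any rank.

**Theorem 5.1.** *Suppose that $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$ and that $\mathcal L(\mu)$ and $\mathcal L(\nu)$ lie in a common ∞-stable subspace $\mathcal L$. Then $\mu=\nu$.*

**Proof.** The moments of height 0 agree. Suppose that those of height $t$ agree, and let $q$ be a monomial of height $t$. The vector
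$$y=\int q(\beta)\beta\,d\mu-\int q(\beta)\beta\,d\nu$$
belongs to $\mathcal L$. If the variable $j$ does not occur in $q$, then $q\beta_{jl}$ has height $t$, so $y_{jl}=0$. Thus $y$ is finitely supported, and therefore $y=0$.

Every monomial of height $t+1$ is $q\beta_{jl}$ for some $q$ of height $t$. By induction all moments agree. Polynomials are dense in $C(\Delta)$ by the Stone–Weierstrass theorem, so $\mu=\nu$. ∎

**Theorem 5.2 (main theorem).** *Let $\mu$ be a stable Noetherian mixing measure, and let $\nu$ be any ∞-stable mixing measure. If $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$, then $\mu=\nu$.*

**Proof.** By Theorem 4.2, $\mathcal L(\mu)=\mathcal L(\nu)$, and this subspace is ∞-stable. Apply Theorem 5.1. ∎

When both ranks are finite, this gives Theorems 4.20 and 5.4 and Corollary 5.5 of [12].

We now drop stability altogether and find all Noetherian representations of a mixture.

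**Theorem 5.3.** *Let $\mu$ be Noetherian. For a mixing measure $\nu$, the following are equivalent:*

(a) *$\nu$ is Noetherian and $\operatorname{Mix}(\nu)=\operatorname{Mix}(\mu)$;*

(b) *for some $N$, the sequence $(X_1,\dots,X_N,\beta_{N+1},\beta_{N+2},\dots)$ has the same law under $\mu$ and under $\nu$.*

**Proof.** Let $\rho$ denote deletion of the first $N$ blocks.

Assume (b). Given $X_1,\dots,X_N$ and $\rho\beta$, the remaining variables are independent with laws $\beta_j$. So the mixtures agree. Also $\rho\mathcal L(\nu)=\rho\mathcal L(\mu)$ by Proposition 3.1(c). Removing the scores on the first $N$ variables from an infinite free sequence on $\mathcal L(\nu)$ would thus give one on $\mathcal L(\mu)$. Hence $\nu$ is Noetherian.

Assume (a). By Propositions 3.2 and 4.1, we can choose $N$ so that $E(\mu,\nu)\cup E(\nu,\mu)\subseteq\{1,\dots,N\}$ and every finitely supported vector of $\mathcal L(\mu)$ vanishes beyond $N$. Then $\mathcal L=\rho\mathcal L(\mu)$ is ∞-stable. Moreover $D$ vanishes on forms in the variables $j>N$, so $\rho\mathcal L(\nu)=\mathcal L$ by Proposition 3.1(a),(c).

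Fix values $l_1,\dots,l_N$ of $X_1,\dots,X_N$ that have probability $p>0$, and put $q=\prod_{j\le N}\beta_{jl_j}$. The conditional laws of $\rho\beta$ given these values are
$$\mu'=\rho(q\mu/p),\qquad \nu'=\rho(q\nu/p).$$
They have the same moments of height 0. If $h\in L^2(\mu')$, then $(h\circ\rho)q/p\in L^2(\mu)$, because $q^2\le q$. Thus $\mathcal L(\mu')\subseteq\mathcal L$, and likewise $\mathcal L(\nu')\subseteq\mathcal L$. Theorem 5.1 gives $\mu'=\nu'$, which proves (b). ∎

Within the Noetherian class, this lets us replace ∞-stability by a weaker, nonlinear condition.

**Definition 5.4.** A mixing measure $\mu$ is *tail-determined* if, for every $n$, the vector $\beta$ is $\mu$-almost surely a measurable function of $(\beta_j)_{j>n}$.

By Proposition 3.1(b), every ∞-stable measure is tail-determined. The condition concerns the probabilities $\beta_j$. It does not say that $\beta$ can be recovered from the observations $X_j$.

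**Corollary 5.5.** *Let $\mu$ and $\nu$ be Noetherian measures with the same mixture, and let $\mu$ be tail-determined. Then $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for every continuous convex function $\varphi$ on $\Delta$. If $\nu$ is also tail-determined, then $\mu=\nu$.*

**Proof.** Take $N$ and $\rho$ as in Theorem 5.3. For $j\le N$, the conditional expectation $\mathbb E[\beta_{jl}\mid\rho\beta]$ is the conditional probability that $X_j=l$ given $\rho\beta$. Hence $\mathbb E[\beta\mid\rho\beta]$ has the same law under both measures. Under a tail-determined measure it equals $\beta$. This gives the second assertion, and Jensen's inequality gives the first. ∎

The chain condition is needed only for the part of the latent structure that the observations do not reveal. Let $\tau(X)\in[0,1]$ be measurable with respect to the tail σ-algebra of $X$. By Kolmogorov's zero–one law, $\tau(X)$ equals $T(\beta)=\int\tau\,d\mathrm P_\beta$ almost surely under each $\mathrm P_\beta$. Write $\mu_t$ for the conditional law of $\beta$ given $T(\beta)=t$.

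**Corollary 5.6.** *Let $\operatorname{Mix}(\mu)=\operatorname{Mix}(\nu)$, and let almost every $\mu_t$ be stable and Noetherian. If almost every $\nu_t$ is ∞-stable, then $\mu=\nu$. This last hypothesis holds whenever $\nu$ is ∞-stable.*

**Proof.** Under both measures, $T$ has the law of $\tau(X)$. Both $\operatorname{Mix}(\mu_t)$ and $\operatorname{Mix}(\nu_t)$ are versions of the law of $X$ given $\tau(X)=t$. So they agree for almost every $t$, and Theorem 5.2 gives $\mu_t=\nu_t$.

If $\nu$ is ∞-stable, choose for each $j,l,n$ forms $u_r$ in the variables beyond $n$ with $\sum_r\|\beta_{jl}-u_r\|_\nu^2<\infty$. For almost every $t$, these countably many sums are also finite with $\nu_t$ in place of $\nu$. Apply Proposition 3.1(b). ∎

Point masses are ∞-stable and Noetherian. So Corollary 5.6 includes uniqueness in the setting of [7], where $\beta$ is a tail function of $X$: let $\tau$ encode the tail functions of both representations.

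We turn to the converse. For binary variables and numbers $0<r_j\le1/2$, put
$$B(r)=\{\beta\in\Delta:\ |\beta_{j1}-\tfrac12|\le r_j\ \text{ for all } j\}.$$

**Proposition 5.7.** *Every set $B(r)$ carries two distinct ∞-stable measures with the same mixture.*

**Proof.** Let $\theta$ be uniform on $[-1,1]$. We construct polynomials $f_j(\theta)$ and $g_j(\theta)$. Write $f_S=\prod_{j\in S}f_j$, and similarly $g_S$. We require that:

1. $\mathbb Ef_S=\mathbb Eg_S$ for every finite set $S$;
2. $\deg f_{n+1}>\sum_{j\le n}\deg f_j$, and likewise for $g$;
3. each $f_i$ is an $L^2$-limit of a subsequence of $(f_j)$, and likewise for $g$.

Start with $f_1=\theta$ and $g_1=2\theta$. Assign to each step $n\ge1$ a letter, $f$ or $g$, and an index $i\le n$, so that every pair of a letter and an index occurs infinitely often.

Suppose that $n$ pairs of polynomials have been constructed and that step $n$ is assigned $(f,i)$. By condition 2, the polynomials $g_S$, $S\subseteq\{1,\dots,n\}$, have distinct degrees. Their Gram matrix is therefore invertible, and there is $w$ in their span with
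$$\mathbb E[wg_S]=\mathbb E[f_if_S]\qquad\text{for all }S\subseteq\{1,\dots,n\}.$$
Let $p$ be a Legendre polynomial whose degree exceeds those of all these $f_S$ and $g_S$, scaled to have $L^2$-norm $1/n$. It is orthogonal to all of them. Put
$$f_{n+1}=f_i+p,\qquad g_{n+1}=w+p .$$
Conditions 1 and 2 are preserved, and $\|f_{n+1}-f_i\|=1/n$. At a step assigned $(g,i)$, exchange the roles of $f$ and $g$. The resulting sequences satisfy condition 3.

Choose $\varepsilon_j>0$ with $\varepsilon_j|f_j|\le r_j$ and $\varepsilon_j|g_j|\le r_j$ on $[-1,1]$. Let $\mu$ and $\nu$ be the laws of the vectors with
$$\beta_{j1}=\tfrac12+\varepsilon_jf_j(\theta)\qquad\text{and}\qquad\beta_{j1}=\tfrac12+\varepsilon_jg_j(\theta),$$
respectively. Their mixtures agree by condition 1. Both are ∞-stable by condition 3 and Proposition 3.1(b). They are distinct, since the variances of $\beta_{11}$ differ by a factor of 4. ∎

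Let $s_1,s_2,\dots$ be scores with coefficients in $[0,1]$ on distinct variables $j_1,j_2,\dots$. The map
$$\sigma(x)=\big(s_i(x),\ e_{j_i}(x)-s_i(x)\big)_i$$
is called a *recoding*. It corresponds to keeping the variables $X_{j_i}$ and converting each to a binary variable, possibly with independent randomization.

**Definition 5.8.** A class $\mathcal C$ of mixing measures is *hereditary* if, whenever it contains $\mu$, it contains every recoding $\sigma\mu$ and every $\nu$ with $\mathcal L(\nu)\subseteq\mathcal L(\mu)$.

The measures of finite rank form a hereditary class.

**Theorem 5.9.** *The Noetherian measures form a hereditary class. For any hereditary class $\mathcal C$, the following are equivalent:*

(a) *every member of $\mathcal C$ is Noetherian;*

(b) *every ∞-stable member of $\mathcal C$ is the only ∞-stable measure with its mixture;*

(c) *distinct ∞-stable members of $\mathcal C$ have distinct mixtures.*

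**Proof.** A subspace of a Noetherian subspace is Noetherian. By Proposition 3.1(c), composing a free sequence on $\mathcal L(\sigma\mu)$ with $\sigma$ gives a free sequence on $\mathcal L(\mu)$. This proves the first assertion. Theorem 5.2 shows that (a) implies (b), and clearly (b) implies (c).

Suppose that $\mu\in\mathcal C$ is not Noetherian. Take scores $s_i$ on variables $j_i$ and vectors $x^{(i)}$ as in Proposition 3.3. For small $\kappa_i>0$, the scores
$$\tilde s_i=\tfrac12e_{j_i}+\kappa_i\Big(s_i-\Big(\int s_i\,d\mu\Big)e_{j_i}\Big)$$
have coefficients in $[0,1]$. They have mean $1/2$ and satisfy $\tilde s_k(x^{(i)})=\kappa_i\delta_{ik}$. Let $\tilde\mu\in\mathcal C$ be the corresponding recoding of $\mu$.

By Proposition 3.1(c), $\mathcal L(\tilde\mu)$ contains the vector $d^{(i)}$ whose $i$th block is $(1,-1)$ and whose other blocks vanish. Write $d^{(i)}=\int h_i\beta\,d\tilde\mu$ with $h_i\in L^2(\tilde\mu)$, and put $r_i=2^{-i}/(1+\|h_i\|_{\tilde\mu})$.

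Let $\nu$ be any mixing measure carried by $B(r)$, and let $h\in L^2(\nu)$. The numbers $t_i=\int h\,(\beta_{i1}-\frac12)\,d\nu$ satisfy $|t_i|\le r_i\|h\|_\nu$. So the series
$$\tilde h=\int h\,d\nu+\sum_i t_ih_i$$
converges in $L^2(\tilde\mu)$. Comparing coordinates gives $\int\tilde h\beta\,d\tilde\mu=\int h\beta\,d\nu$. Thus $\mathcal L(\nu)\subseteq\mathcal L(\tilde\mu)$, and $\nu\in\mathcal C$. By Proposition 5.7, (c) fails. ∎

Finally, we consider items drawn from a parametric family. Let $m=(m_k)_{k\ge0}$ be a positive logarithmically convex sequence with $m_0=1$. For an open set $U\subseteq\mathbb R^q$, the Denjoy–Carleman class $C_m(U)$ consists of the smooth functions $\varphi$ that satisfy, on each compact subset of $U$, bounds
$$|\partial^\gamma\varphi|\le A\,R^{|\gamma|}\,\gamma!\,m_{|\gamma|}\qquad\text{for all multi-indices }\gamma .$$
It is a ring containing the polynomials. It is *quasianalytic* if
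$$\sum_{k\ge1}\frac{m_{k-1}}{k\,m_k}=\infty. \tag{5.1}$$
The choice $m_k=1$ gives the real-analytic functions.

**Definition 5.10.** A *$C_m$-model* is the law of a vector $\beta_{jl}=F_l(a_j,\theta)$, where:

- $\theta$ has an arbitrary law $G$ on an arbitrary measurable space;
- the item parameters $a_j$ lie in a compact subset of an open set $U\subseteq\mathbb R^q$;
- $(F_1,\dots,F_L)(a,\theta)$ is a probability vector, measurable in $\theta$;
- for every $h\in L^2(G)$, the functions $a\mapsto\int h(\theta)F_l(a,\theta)\,G(d\theta)$ belong to $C_m(U)$.

For $m_k=1$ we speak of an *analytic model*.

We use two published results.

**(BM)** ([3], Thm. 6.1, applied to the classes of its Sect. 4.) Assume (5.1). Let $V$ be an open subset of a Euclidean space, let $K\subset V$ be compact, and let $\varphi_1,\varphi_2,\ldots\in C_m(V)$. Then there is $n$ such that all $\varphi_i$ vanish on $K\cap\{\varphi_1=\dots=\varphi_n=0\}$.

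**(H)** ([9], Thm. 1.3.5.) If $\ell_0\ge\ell_1\ge\dots>0$ and $\ell=\sum\ell_k<\infty$, there is a smooth function $\psi$ on $\mathbb R$, supported in $[0,\ell]$, with $\int\psi=1$ and $|\psi^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$ for all $k$.

**Theorem 5.11.** *If (5.1) holds, every $C_m$-model is Noetherian. In particular, an ∞-stable $C_m$-model is then the only ∞-stable measure with its mixture. If (5.1) fails, there are two distinct ∞-stable $C_m$-models with the same mixture.*

**Proof.** Assume (5.1), and suppose that a $C_m$-model has an infinite free sequence $s_i(x)=\sum_lc^{(i)}_lx_{j_il}$, with vectors $x^{(i)}=x^{h_i}$. After rescaling $s_i$ and $h_i$, we may assume $|c^{(i)}|=1$. The functions
$$\varphi_i(a,c)=\sum_l c_l\int h_i(\beta(\theta))\,F_l(a,\theta)\,G(d\theta)$$
belong to $C_m(U\times\mathbb R^L)$. The points $z_k=(a_{j_k},c^{(k)})$ lie in a compact subset of $U\times\mathbb R^L$, and $\varphi_i(z_k)=s_k(x^{(i)})=\delta_{ik}$. For every $n$, the point $z_{n+1}$ is a zero of $\varphi_1,\dots,\varphi_n$ but not of $\varphi_{n+1}$. This contradicts (BM). The uniqueness assertion follows from Theorem 5.2.

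Now suppose that (5.1) fails. The numbers $b_k=m_{k-1}/(km_k)$ are decreasing and summable, and $b_1\cdots b_k=1/(k!\,m_k)$. Apply (H) with $\ell_0=\delta$ and $\ell_k=\min(\delta,b_k)$. Then $\ell\to0$ as $\delta\to0$, while for fixed $\delta$ we have $\ell_k=b_k$ for all large $k$. Translating and multiplying by constants, we obtain smooth functions $\psi_j$ with disjoint supports such that
$$\psi_j(1/j)=1,\qquad|\psi_j^{(k)}|\le C_j\,2^kk!\,m_k\quad(k\ge0),$$
where $C_j\ge1$.

Put $r_j=2^{-j-1}/C_j$. For $a\in\mathbb R$ and $\theta\in B(r)$ define
$$F_1(a,\theta)=\tfrac12+\sum_j\psi_j(a)\big(\theta_{j1}-\tfrac12\big),\qquad F_2=1-F_1 .$$
Then $0\le F_1\le1$. The differentiated series converge uniformly, and $|\partial_a^kF_1|\le2^kk!\,m_k$. Also $F_1(1/j,\theta)=\theta_{j1}$. So every mixing measure carried by $B(r)$ is a $C_m$-model with $a_j=1/j$, and Proposition 5.7 completes the proof. ∎

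## 6. Examples

### Example 6.1 (item response models with unknown link, dimension and latent law)

Consider binary variables with
$$\beta_{j1}=\Psi(\alpha_j\cdot\theta+b_j),\qquad\theta\in\mathbb R^d,\quad\theta\sim G,$$
where the parameters $(\alpha_j,b_j)$ are bounded. This is an analytic model in each of the following cases:

(a) $\Psi:\mathbb R\to(0,1)$ is real-analytic and $G$ has compact support;

(b) $\Psi$ is the normal distribution function $\Phi$, and $\int e^{c|\theta|^2}dG<\infty$ for some $c>0$;

(c) $\Psi(z)=1/(1+e^{-z})$, $d=1$, $\inf_j\alpha_j>0$, and $G$ is arbitrary.

It suffices to extend $\Psi(\alpha\cdot\theta+b)$ holomorphically to a complex neighbourhood of each admissible real $(\alpha,b)$, independent of $\theta$, with a bound in $L^2(G)$. In case (a) this follows from compactness. In case (b) it follows from $|\Phi(x+iy)|\le e^{y^2/2}$.

In case (c), let $|\operatorname{Im}\alpha|\le\eta\operatorname{Re}\alpha$, $|\operatorname{Im}b|\le\eta$ and $|\operatorname{Re}b|\le M$, where $\eta(M+2)\le1$. Then $z=\alpha\theta+b$ satisfies $|\operatorname{Im}z|\le\eta(|\operatorname{Re}z|+M+1)$. If $|\operatorname{Re}z|\le1$, this gives $\operatorname{Re}e^{-z}>0$, so $|1+e^{-z}|\ge1$. Otherwise $|1+e^{-z}|\ge1-1/e$. Thus $\Psi(z)$ is bounded.

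Suppose in addition that $\Psi$ is strictly increasing and that the slopes $(\alpha_j)_{j>n}$ span $\mathbb R^d$ for every $n$. Then $\theta$ is a measurable function of $(\beta_j)_{j>n}$, so the model is tail-determined. By Theorem 5.11 and Corollary 5.5, two such models with the same mixture have the same mixing measure, even if their links and dimensions differ. No eigenvalue bound on the slopes is needed.

If the links agree, applying $\Psi^{-1}$ shows that the sequences $(\alpha_j\cdot\theta+b_j)_j$ have the same law in both models. Assume that neither latent law is carried by an affine hyperplane. The smallest closed affine subspace carrying the common law is then the image of each of the two injective affine maps. So the dimensions agree, and the models differ by an invertible affine change of $\theta$.

### Example 6.2 (an identifiable measure of infinite rank whose latent variable cannot be estimated)

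Let $\theta$ be standard normal and $\beta_{j1}=\Phi(\theta/j)$. By Example 6.1(b) and Theorem 5.11, the law $\mu$ of $\beta$ is Noetherian.

If $x^h$ is finitely supported, the analytic functions $a\mapsto\mathbb E[h\,\Phi(\pm a\theta)]$ vanish at $1/j$ for all large $j$. They therefore vanish identically, and $x^h=0$. Thus $\mu$ is ∞-stable, and it is the only ∞-stable measure with its mixture.

The functions $1,\Phi(\theta),\Phi(\theta/2),\dots$ are linearly independent, as one sees by differentiating and letting $\theta\to\infty$. So the rank is infinite, and [12] does not apply. The closure of $\mathcal L(\mu)$ consists of all vectors with equal block sums, and is not even stable.

For every $\theta$ we have $0<\beta_{j1}<1$ and $\sum_j(\beta_{j1}-\frac12)^2<\infty$. By Kakutani's theorem [10], these conditions make $\mathrm P_\beta$ equivalent to the law of fair coin tosses. Hence the tail σ-algebra of $X$ is trivial, and $\theta$ cannot be consistently estimated. The approaches of [4, 6–8] do not apply either.

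### Example 6.3 (a sum of two Noetherian supporting subspaces need not be Noetherian)

Let $\theta_0,\theta_1,\dots$ be independent fair signs. For $\eta\in\{0,1\}$, let $\mu_\eta$ be the law of
$$\beta_{j1}=\frac12+\frac18\Big(\sum_{k\ge0}(j+1)^{-k}\theta_k+\eta\,(j+1)^{-j}\theta_j\Big).$$
The vectors of $\mathcal L(\mu_\eta)$ with zero block sums are exactly those with
$$x_{j1}=-x_{j2}=\sum_{k\ge0}(j+1)^{-k}c_k+\eta\,(j+1)^{-j}c_j,\qquad c\in\ell^2 .$$
If $c_k$ is the first nonzero coefficient, then $(j+1)^kx_{j1}\to c_k$. So a nonzero vector of this kind has only finitely many zero blocks. For binary variables, the vectors in Proposition 3.3 have infinitely many zero blocks. Hence both measures are Noetherian.

Taking $c$ to be the $j$th unit vector for both values of $\eta$ and subtracting shows that $\mathcal L(\mu_0)+\mathcal L(\mu_1)$ contains every $d^{(j)}$. Unlike finite rank, therefore, the chain condition cannot be used by placing two competing measures in one subspace of the same kind. Proposition 4.1 avoids this by treating the two signs of $D$ separately.

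## 7. Discussion

Stability says that no small group of questions carries a feature missing from the rest of the questionnaire. The Noetherian condition says that there is no infinite group of questions, each carrying a feature missing from the others in that group. Finite rank is one way to guarantee this, and analytic dependence on a parameter ranging over a compact set is another. Proposition 5.7 shows that stability alone is insufficient, even with one uniform latent variable and polynomial response functions.

The necessity in Theorem 5.9 concerns hereditary classes. An individual measure may be identifiable without being Noetherian. For instance, take independent uniform random success probabilities and use each for infinitely many questions. This measure is not Noetherian, but Corollary 5.6 and the law of large numbers show that it is identifiable among ∞-stable measures. We do not know a necessary and sufficient condition for a single measure.

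All results here are exact statements about infinite families. They do not give rates for finite tests, such as those obtained in [4] under quantitative assumptions on the loadings. The number $N$ in Theorem 5.3 depends on both measures.

## References

1. Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Ann Statist. 2009; 37:3099–3132.
2. Anderson TW, Rubin H. Statistical inference in factor analysis. Proc Third Berkeley Symp Math Statist Probab. 1956; 5:111–150.
3. Bierstone E, Milman PD. Resolution of singularities in Denjoy–Carleman classes. Selecta Math (NS). 2004; 10:1–28. arXiv:math/0108204.
4. Cui C, Xu G. Identifiability of latent variable models with flexible latent distributions. 2026. arXiv:2611.23052.
5. Descary M-H, Panaretos VM. Functional data analysis by matrix completion. Ann Statist. 2019; 47:1–38.
6. Douglas JA. Asymptotic identifiability of nonparametric item response models. Psychometrika. 2001; 66:531–540.
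7. Ellis JL, Junker BW. Tail-measurability in monotone latent variable models. Psychometrika. 1997; 62:495–523.
8. He Y. Extended asymptotic identifiability of nonparametric item response models. Psychometrika. 2024. arXiv:2310.20165.
9. Hörmander L. The Analysis of Linear Partial Differential Operators I. Springer; Berlin: 1983.
10. Kakutani S. On equivalence of infinite product measures. Ann of Math. 1948; 49:214–224.
11. Klee V. On the Borelian and projective types of linear subspaces. Math Scand. 1958; 6:189–199.
12. Kovtun M, Akushevich I, Yashin A. On identifiability of mixtures of independent distribution laws. ESAIM Probab Stat. 2014; 18:207–232.
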